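# Training Linear Models on a Limited-Memory Accelerator in √(Data/Memory) Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study training when a slow unit stores a $d\times n$ data matrix and a fast accelerator has room for only $M$ words. We show that the Lasso, support vector machines and linear programs can be solved to accuracy $\epsilon$ by streaming the data through the accelerator $\tilde O(\sqrt{nd/M}\,\log(1/\epsilon))$ times, once $M$ exceeds $O(d^2)+\tilde O(n)$. The result extends to generalized linear models with separable convex losses and regularizers. Polylogarithmically many sweeps therefore suffice when such an accelerator holds a constant fraction of the data, with no assumption on conditioning or sparsity. The best previous high-accuracy bound for linear programs was $\tilde O(\sqrt d)$ sweeps, and it did not improve with more memory. Our scheme keeps the coordinate-wise duality gaps proportional to leverage scores and takes long interior point steps, which the accelerator computes from a single sketch of the data.

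## 1 Introduction

Accelerators often have less memory than the training set requires. Dünner, Parnell and Jaggi [1] model this with two units. Unit $\mathcal A$ is slow and stores all $n$ columns of the data. Unit $\mathcal B$ is fast and has room for $m$ of them, with $m\approx n/4$ in their experiments. Moving data between the units is expensive.

Their scheme, DuHL, fills $\mathcal B$ with the columns that have the largest duality gaps. Its guarantee improves on uniform selection by a data-dependent factor between $1$ and $n/m$. The guaranteed number of rounds still grows linearly with a condition number, or with $1/\epsilon$. So even when a quarter of the data fits, the guarantee allows polynomially many transfers of the whole data set.

This paper addresses the following question: *If the accelerator holds a $1/K$ fraction of the data, can the number of transfers be bounded essentially by $K$ alone?*

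We show that about $\sqrt K$ sweeps suffice, provided $\mathcal B$ has room for a few $d\times d$ matrices and polylogarithmically many model vectors. The accelerator stores random linear combinations of the data in place of selected columns. It uses them to do the work of many Newton steps between consecutive sweeps.

**Related Work.** Limited-memory block minimization was developed in [2, 3] and given a gap-based analysis in [1]. Sample reuse [4] and recent matrix game solvers [5] reduce the number of full passes, but remain polynomial in the condition number or in $1/\epsilon$.

For linear programs, two known approaches avoid this dependence. Clarkson's algorithm [6, 7] takes $O(dr)$ passes with $n^{1/r}\mathrm{poly}(d,\log n)$ memory. Liu et al. [9] use the Lee–Sidford barrier [8] to obtain $\tilde O(\sqrt d\log(1/\epsilon))$ passes with $\tilde O(d^2)$ memory, and [10] gives an analogous pass bound for flows. Our bound recovers $\sqrt d$ at $M=\tilde O(n)$ and improves it by a factor $\sqrt{M/n}$ above that, up to logarithms. Fast interior point methods [11, 12] also sample or sketch their steps, but they access columns chosen adaptively during the iteration.

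The closest work to our local solver is [13]. It solves linear programs in matrix multiplication time by running mirror descent on sampled residuals, and that idea should be credited to it. Here the solver must fit in a prescribed fraction of the data size, including when $n\gg d$, and the step length must grow as the square root of that fraction.

We also use regularized Lewis weights [8, 12] and their computation by contraction [14], the Ball–Barthe inequality [15], randomized multiplicative weights [16], Catoni's quadratic factor [17], and Maurey's sampling argument. Controlling complementarity products from below only is familiar from wide-neighborhood methods [18].

**Contributions.**

- We analyze an interior point scheme with a budget $h\in[1,d]$ that converges in $\tilde O(\sqrt{d/h}\log(1/\epsilon))$ rounds. Its steps may increase individual variables by large factors (Theorem 1).
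- We compute each step from one sketch of $O(d^2)+\tilde O(hn)$ words (Theorem 2).
- Together these give the $\sqrt{nd/M}$ bound (Theorem 3), which we extend to general separable models (Corollary 4).

## 2 Learning Problem

We first consider
$$\min_{\alpha\in[0,1]^n}\ \mathcal O(\alpha):=\tfrac12\|A\alpha\|^2+c^\top\alpha, \tag{1}$$
where $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$ and $d\le n$. The number $R\ge1$ bounds all $\|a_i\|$ and $|c_i|$, and will enter only through $\ln R$. Three standard problems have this form.

- The dual SVM has it after rescaling.
- The Lasso $\frac12\|A\alpha-b\|^2+\lambda\|\alpha\|_1$ has it after substituting $\alpha=\frac{\|b\|^2}{2\lambda}(\alpha^+-\alpha^-)$.
- A feasible linear program $\min\{c^\top\alpha:A\alpha=b,\ \alpha\in[0,1]^n\}$ has it after replacing the equations by the penalty $(\|c\|_1+1)\epsilon^{-2}\|A\alpha-b\|^2$. An $\epsilon$-minimizer is then $\epsilon$-optimal and $\epsilon$-feasible.

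**Duality Gap.** Write $\nabla=A^\top A\alpha+c$. The coordinate-wise gaps of [1] are $\mathrm{gap}_i=\alpha_i[\nabla_i]_++(1-\alpha_i)[-\nabla_i]_+$. Let $\mathcal J=[n]\times\{0,1\}$. A *state* is a pair of positive vectors $x,y\in\mathbb R^{\mathcal J}$ with
$$x_{i0}=\alpha_i,\qquad x_{i1}=1-\alpha_i,\qquad y_{i0}-y_{i1}=\nabla_i. \tag{2}$$
Any states $(x,y)$ and $(x',y')$ satisfy
$$\mathcal O(\alpha)-\min\mathcal O\le\sum_i\mathrm{gap}_i\le\langle x,y\rangle,\qquad \langle x-x',y-y'\rangle=\|A(\alpha-\alpha')\|^2\ge0. \tag{3}$$

**Notation.** An index $j=(i,k)\in\mathcal J$ belongs to column $i$, and $\bar j=(i,1-k)$. We set
$$L=\ln n,\qquad \nu=1/L,\qquad \beta=d/n,\qquad \kappa=L^{-c_0},\qquad \eta=\kappa^2,$$
where $c_0$ is a sufficiently large absolute constant. We write $X\lesssim Y$ if $X\le L^{c}Y$ for an absolute constant $c$ *independent of $c_0$*. By adding zero columns, we assume that $n$ exceeds a sufficiently large constant depending on $c_0$. In particular, $\eta\ge1/n$.

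For positive numbers, let
$$\varphi(p)=p-1-\ln p,\qquad D(p\|q)=p\ln\tfrac pq-p+q,\qquad \mathrm{He}(p,q)=(\sqrt p-\sqrt q)^2.$$
For vectors, $D$ is summed over coordinates. The symbol $\circ$ denotes the entrywise product.

## 3 Long-Step Gap Balancing

This section describes a generic scheme. Section 4 implements it in limited memory.

### 3.1 Algorithm Description

At a level $\mu>0$, the normalized gaps of a state are $\delta_j=x_jy_j/\mu$. We steer them toward the weights $\omega\in\mathbb R^n$ defined by
$$\omega_i=\beta+\lambda_i\,a_i^\top H^{-1}a_i,\qquad H=I+\sum_i\lambda_ia_ia_i^\top,\qquad \lambda_i=\psi_i\,\omega_i^{-1-\nu}, \tag{4}$$
where $\psi_i=(x_{i0}x_{i1})^2/\mu$. Lemma 5 shows that (4) has a unique solution. Since $\omega_i-\beta$ is a leverage score, $\beta\le\omega_i\le2$ and $\sum_i\omega_i\le2d$.

With $\underline\delta_i=\min(\delta_{i0},\delta_{i1})$, define a search vector $s$ and floors $F_j\le\omega_i$ by
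$$s_j=\ln\frac{\omega_i}{\underline\delta_i}+L^5\ln\frac{\delta_{\bar j}}{\delta_j},\qquad F_j=\max\Big\{\beta,\ \tfrac12\,\omega_i\,n^{-[4x_j-2]_+}\Big\}. \tag{5}$$
The first term of $s_j$ moves the gaps toward the weights. The second equalizes the two gaps of a column.

For $r\in\mathbb R^{\mathcal J}$, exactly one displacement $(\Delta x,\Delta y)$ preserves the equations (2) and has relative changes $p_j=\Delta x_j/x_j$ and $q_j=\Delta y_j/y_j$ with $p+q=r$ (Appendix B.1). We call $(p,q)$ the *Newton direction* for $r$.

Short-step methods keep $r$ so small that every entry of $p$ and $q$ is bounded. Only the negative entries threaten positivity, however, and we control them by enlarging the right-hand side.

**Definition 1 (Safe Correction).** Let $E=\sum_j\delta_jr_j^2+1/n$. A vector $z\ge0$ is a *safe correction* of $r$ if the Newton direction for $r+z$ satisfies
$$p_j,q_j\ge-6\ \text{ for all } j,\qquad \sum_j\delta_j\big(z_j+|p_jq_j|\big)\le L^2E. \tag{6}$$

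**Algorithm 1** (Gap balancing with budget $h\in[1,d]$)

1. Set $\mu=n^6R^2$, $\alpha=\frac12\mathbf 1$, $y_{ik}=2\mu\beta+(-1)^k\nabla_i/2$, and $\theta=L^{-3}\sqrt{h/d}$.
2. Perform $\lceil L\kappa^{-4}\rceil$ *rounds*, each as follows.
   - Choose a set $\mathcal W$ with $\{j:\delta_j<2\eta F_j\}\subseteq\mathcal W\subseteq\{j:\delta_j<3\eta F_j\}$.
   - Set $r=\kappa s+L^3\mathbf 1_{\mathcal W}$.
   - Find a safe correction $z$ of $r$, and the Newton direction $(p,q)$ for $r+z$.
   - Set $x\leftarrow x\circ(1+\eta p)$ and $y\leftarrow y\circ(1+\eta q)$.
3. Set $\mu\leftarrow e^{-\theta}\mu$. If $10\mu d\le\epsilon$, return $\alpha$. Otherwise go to step 2.

The analysis allows an error of $n^{-3}$ in each $r_j$. It also allows the new state to be replaced by any state within relative error $n^{-3}$ in each entry.

### 3.2 Convergence Analysis

A *center* at level $\mu$ is a state with $\delta_{i0}=\delta_{i1}=\omega_i$ for all $i$. Centers exist (Appendix A.1). Fix one for each level, denote its weights by $\omega^\star$, and define
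$$V=\sum_{j\in\mathcal J}D(\omega_i^\star\|\delta_j).$$
A state is *admissible* if $V\le h$ and $\delta_j\ge\eta F_j$ for all $j$.

**Theorem 1.** *Let $0<\epsilon<1$. For any choice of safe corrections, every state of Algorithm 1 is admissible and every round has $E\le h$. The algorithm stops after*
$$\sqrt{d/h}\cdot L^{O(1)}\ln(nR/\epsilon)$$
*rounds and returns $\alpha$ with $\sum_i\mathrm{gap}_i\le\epsilon$.*

The case $h=1$ has the iteration count of [8], up to logarithms. A larger budget gives fewer rounds and makes each correction harder to find.

## 4 Heterogeneous Training

We now show that the budget $h$ can be paid for with memory.

**Assumption 1 (Data Access).** Unit $\mathcal A$ stores the data read-only and performs no computation. In a *sweep* it sends the pairs $(a_i,c_i)$ to $\mathcal B$ one at a time.

**Assumption 2 (Memory).** Unit $\mathcal B$ retains at most $M$ words of $O(\log(nR/\epsilon))$ bits from one step to the next. A step processes one column or updates the stored quantities.

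This is the multi-pass streaming model. We argue in exact arithmetic and treat rounding in Appendix D.

### 4.1 A Sketch-Based Local Solver

**Local Subproblem.** We seek a correction $z=u+v$ with $u,v>0$. The variable $u_j$ grows while $q_j$ is negative, and $v_j$ grows while $p_j$ is negative. Write the Newton direction for $r+u+v$ as
$$p_j=u_j+\frac{r_j}2+\frac{e_j}{\sqrt{\delta_j}},\qquad q_j=v_j+\frac{r_j}2-\frac{e_j}{\sqrt{\delta_j}}. \tag{7}$$
Append the $d$ entries of $A\Delta\alpha/\sqrt\mu$ to the vector $e$. By (3), $\sum_j\delta_jp_jq_j$ is the squared norm of these entries. Expanding $\sum_j\delta_j(p_j-u_j)(q_j-v_j)$ therefore gives
$$\sum_j\delta_j(u_jq_j+v_jp_j)=\sum_j\delta_ju_jv_j+\|e\|^2-\tfrac14\sum_j\delta_jr_j^2. \tag{8}$$

**A Sketched Residual.** Computing $e$ exactly requires sweeps. Appendix B.2 instead builds an unbiased estimate $\hat e$ from stored sketches. Its variance is controlled by $\|e\|^2+E$, and the term $\|e\|^2$ in (8) will absorb this noise. Let $\hat p,\hat q$ be given by (7) with $\hat e$ in place of $e$. For a large absolute constant $C_1$, set
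$$S=\frac{C_1n}{\eta^2d},\qquad \overline W=30LE,\qquad \gamma=\frac1{1+8S\overline W},\qquad T=\lceil L/\gamma\rceil,\qquad \chi(t)=1-t+\frac{t^2}2.$$

**Algorithm 2** (Local solver on $\mathcal B$)

1. Collect the sketches of Appendix B.2.
2. Set $u_j=v_j=E/(2\|\delta\|_1)$ for all $j$.
3. For $t=0,\dots,T-1$, without access to the data:
   - If $W:=\sum_j\delta_j(u_j+v_j)>\overline W$, restart.
   - Form $\hat e$ and simultaneously update
   $$u_j\leftarrow u_j\,\chi\big(\gamma(\hat q_j-v_j/4)\big),\qquad v_j\leftarrow v_j\,\chi\big(\gamma(\hat p_j-u_j/4)\big).$$
4. Let $z$ be the average of $u^{(t)}+v^{(t)}$ over $0\le t<T$. Test (6) in two sweeps. Return $z$ if it passes, and restart otherwise.

**Theorem 2.** *Given an admissible state and a vector $r$ with $E\le h$, Algorithm 2 returns a safe correction. It uses $O(d^2)+hnL^{O(1)}$ words and $O(L)$ sweeps in expectation.*

### 4.2 Number of Sweeps

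**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $n\ge\max(d,3)$, $0<\epsilon<1$ and $M\ge C(d^2+n\ln^Cn)$. Under Assumptions 1 and 2, a randomized algorithm always returns a point of (1) with duality gap at most $\epsilon$. Its expected number of sweeps is*
$$O\!\left(\Big\lceil\sqrt{nd/M}\Big\rceil\cdot\ln^Cn\cdot\ln\frac{nR}{\epsilon}\right).$$

*Proof.* Take $h=\min\{d,M/(nL^{c_1})\}$, with $c_1$ large enough for Theorem 2. Then $h\ge1$ if $C$ is large. The weights of each round take $O(L)$ sweeps by Lemma 5. The claim follows from Theorems 1 and 2. ∎

If $\mathcal B$ has room for $m$ columns, as in [1], then $M=md$ and the leading factor is $\sqrt{n/m}$.

## 5 Generalized Linear Models

Now consider
$$\mathcal O(\alpha)=\sum_{l=1}^df_l\big((A\alpha)_l\big)+\sum_{i=1}^ng_i(\alpha_i).$$
Assume $\|a_i\|\le R$ and $G\ge1$. Each $g_i$ is convex and $G$-Lipschitz on its domain, a closed subinterval of $[-R,R]$. Each $f_l$ is convex and $G$-Lipschitz on $[-nR^2,nR^2]$. Unit $\mathcal B$ knows the domains and can evaluate these functions. Examples include the elastic net and $L_1$-regularized logistic regression, restricted to a box that contains a minimizer.

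**Corollary 4.** *Let $\ell=\ln(nRG/\epsilon)$. If $M\ge C(d^2+n\ell^C)$ for a suitable absolute constant $C$, then an $\epsilon$-minimizer can be found in $\lceil\sqrt{nd/M}\rceil\,\ell^{O(1)}$ sweeps in expectation.*

## 6 Conclusion

Once the accelerator has $O(d^2)+\tilde O(n)$ words, the number of sweeps needed for high-accuracy training is at most the square root of the data-to-memory ratio, up to logarithmic factors. The result is asymptotic: the power of $\ln n$ is large, and we make no claim about practical speed. Data size is measured by $nd$, so the bound does not exploit sparse matrices. We do not prove a matching lower bound.

# Appendix

Appendix A proves Theorem 1, and Appendix B proves Theorem 2. Appendix C derives Corollary 4. Appendix D treats finite precision.

## A Proofs for Gap Balancing

We use the following elementary inequalities, with $\mathrm{He}=\mathrm{He}(p,q)$:
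$$\mathrm{He}\le D(p\|q)\le(p-q)\ln\tfrac pq\le\max(p,q)\ln^2\tfrac pq\le\big(2+|\ln\tfrac pq|\big)^2\,\mathrm{He}, \tag{9}$$
$$p\le2q+2\,\mathrm{He},\qquad |p-q|\le\mathrm{He}+2\sqrt{q\,\mathrm{He}},\qquad q\,[\ln\tfrac pq]_+^2\le4\,\mathrm{He}. \tag{10}$$
The last step of (9) uses $1-e^{-t/2}\ge t/(2+t)$ for $t\ge0$. We also use $\mathrm{He}(p,q)\le2\mathrm{He}(p,o)+2\mathrm{He}(o,q)$.

In an admissible state, the floors and (10) give
$$n^{-2}\le\eta\beta\le\delta_j\le6n,\qquad \sum_j\delta_j\le10d. \tag{11}$$
All logarithms of ratios among $\delta,\omega,\omega^\star$ are then at most $4L$, so the last factor in (9) is at most $25L^2$.

### A.1 The Weights

**Lemma 5.** *For every $\psi>0$, system (4) has a unique solution $\omega(\psi)$. Moreover:*

*(a) It can be computed to relative error $n^{-5}$ in $O(L)$ sweeps with $O(n+d^2)$ words.*

*(b) If $\psi'\ge e^{-\vartheta}\psi$ with $\vartheta\ge0$, then $\omega_i(\psi')\le(e^\vartheta\psi_i'/\psi_i)^{1/(2+\nu)}\,\omega_i(\psi)$.*

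*(c) For $\omega=\omega(\psi)$ and $\omega^\star=\omega(\psi^\star)$,*
$$(1+\nu/2)\,D(\omega^\star\|\omega)\le\sum_i\omega_i^\star\,\varphi\big(\sqrt{\psi_i/\psi_i^\star}\big).$$

*Proof.* Let $\tau_i(\lambda)=a_i^\top H^{-1}a_i$. It is nonincreasing in $\lambda$, and $\tau(\lambda/t)\le t\tau(\lambda)$ for $t\ge1$. Let $Q$ be the inverse of $w\mapsto(w-\beta)w^{1+\nu}$ on $[\beta,\infty)$. It is increasing, and $Q(tw)\le t^{1/(2+\nu)}Q(w)$ for $t\ge1$.

System (4) says that $\omega$ is a fixed point of
$$\Psi_\psi(\omega)_i=Q\big(\psi_i\,\tau_i(\psi\circ\omega^{-1-\nu})\big).$$
This map is monotone and satisfies $\Psi_\psi(t\omega)\le t^{2/3}\Ps_\psi(\omega)$ for $t\ge1$. It is therefore a $2/3$-contraction for $\|\ln\omega-\ln\omega'\|_\infty$. One evaluation takes two sweeps, and $\omega=\mathbf 1$ is within distance $L$ of the fixed point. This proves existence, uniqueness and (a).

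For (b), put $t_i=e^\vartheta\psi_i'/\psi_i\ge1$ and $\tilde\omega_i=t_i^{1/(2+\nu)}\omega_i$. Then $\psi'\circ\tilde\omega^{-1-\nu}\ge e^{-\vartheta}\lambda$. Hence $\Psi_{\psi'}(\tilde\omega)_i\le Q(t_i\psi_i\tau_i)\le\tilde\omega_i$. Iterating the monotone map gives $\omega(\psi')\le\tilde\omega$.

For (c), discard zero columns and regard the identity in $H$ as $d$ extra columns with $\lambda_i=1$. Put $\sigma_i=\lambda_i\tau_i$. The unit vectors $o_i=(H^\star)^{-1/2}a_i/\sqrt{\tau_i^\star}$ satisfy $\sum_i\sigma_i^\star o_io_i^\top=I$. With $X=(H^\star)^{1/2}H^{-1}(H^\star)^{1/2}$, Jensen's inequality gives
$$\sum_i\sigma_i^\star\ln\frac{\tau_i}{\tau_i^\star}=\sum_i\sigma_i^\star\ln(o_i^\top Xo_i)\ge\operatorname{tr}\ln X=\ln\frac{\det H^\star}{\det H}.$$
Exchanging the two solutions and adding yields $\sum_i(\sigma_i-\sigma_i^\star)\ln(\tau_i/\tau_i^\star)\le0$. The extra columns contribute nonnegative terms, so we may drop them.

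For the remaining columns, substitute $\tau_i=\sigma_i\omega_i^{1+\nu}/\psi_i$. Since $\omega_i=\beta+\sigma_i$, we have $(\sigma_i-\sigma_i^\star)\ln(\sigma_i/\sigma_i^\star)\ge(\omega_i-\omega_i^\star)\ln(\omega_i/\omega_i^\star)$. With $\rho_i=\sqrt{\psi_i/\psi_i^\star}$, we obtain
$$(1+\nu/2)\big[D(\omega\|\omega^\star)+D(\omega^\star\|\omega)\big]\le\sum_i(\omega_i-\omega_i^\star)\ln\rho_i\le D(\omega\|\omega^\star)+\sum_i\omega_i^\star\varphi(\rho_i).$$
The last inequality is $D(\omega\|\omega^\star\circ\rho)\ge0$. ∎

**Existence of centers.** For $w\in[\beta,2]^n$, let $\alpha(w)$ minimize $\mathcal O(\alpha)-\mu\sum_iw_i\ln(\alpha_i(1-\alpha_i))$. The minimizer is unique and continuous in $w$. Setting $y_j=\mu w_i/x_j$ gives a state with $\delta_j=w_i$. The weights of this state lie in $[\beta,2]^n$ and are continuous in $w$ by (b). Brouwer's theorem gives a fixed point, which is a center.

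### A.2 Key Lemma

**Lemma 6.** *Every admissible state satisfies*
$$\sum_j\mathrm{He}(\omega_i,\delta_j)\le6V,\qquad |s_j|\lesssim1,\qquad \sum_j\delta_js_j^2\lesssim V,\qquad \sum_j(\omega_i^\star-\delta_j)s_j\ge L^{-4}V.$$

*Proof.* Let $(x^\star,y^\star)$ be the center, $\rho_j=x_j/x_j^\star$ and $\rho_i=\rho_{i0}\rho_{i1}$. The identity $\varphi(pq)=\varphi(p)+\varphi(q)+(p-1)(q-1)$ and (3) give
$$V=\sum_j\omega_i^\star\varphi(\delta_j/\omega_i^\star)\ge\sum_j\omega_i^\star\varphi(\rho_j). \tag{12}$$
Since $(\rho_{i0}-1)(\rho_{i1}-1)\le0$, we have $\varphi(\rho_i)\le\varphi(\rho_{i0})+\varphi(\rho_{i1})$. Lemma 5(c) now gives $D(\omega^\star\|\omega)\le V$, which implies the first claim. The second follows from (11). The third follows from (9), the first claim, and
$$|s_j|\le|\ln(\omega_i/\delta_j)|+(L^5+1)|\ln(\delta_{i0}/\delta_{i1})|.$$

For the last claim, define
$$\ell_i=\ln\frac{\omega_i}{\underline\delta_i},\qquad \Delta_i=|\delta_{i0}-\delta_{i1}|,\qquad \xi_i=\max_k\Big(1-\frac1{\rho_{ik}}\Big)\in[0,1],\qquad V_1=D(\omega^\star\|\underline\delta)\le V.$$
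The second relation in (3) says that
$$\sum_j\big[\omega_i^\star(\rho_j-1)+\delta_j(1/\rho_j-1)\big]\le0.$$
We have $\rho_i-1\le\sum_k(\rho_{ik}-1)$, and likewise for the reciprocals. Therefore
$$\sum_i\big[\omega_i^\star(\rho_i-1)+\underline\delta_i(1/\rho_i-1)\big]\le\sum_i\Delta_i\xi_i.$$
Also, $D(\omega_i^\star\|\underline\delta_i/\rho_i)\ge0$ rearranges to $-\omega_i^\star\ln\rho_i\le\underline\delta_i(1/\rho_i-1)+D(\omega_i^\star\|\underline\delta_i)$. Hence $\sum_i\omega_i^\star\varphi(\rho_i)\le V_1+\sum_i\Delta_i\xi_i$. By Lemma 5(c),
$$\sum_i(\omega_i^\star-\underline\delta_i)\ell_i=V_1-D(\omega^\star\|\omega)+D(\underline\delta\|\omega)\ge\frac\nu3V_1-\sum_i\Delta_i\xi_i. \tag{13}$$
Inequality (13) holds for every state, admissible or not.

Put $V_2=\sum_i(\delta_{i0}-\delta_{i1})\ln(\delta_{i0}/\delta_{i1})$. Then (5) and (13) give
$$\sum_j(\omega_i^\star-\delta_j)s_j\ge\frac{2\nu}3V_1+L^5V_2-\sum_i\Delta_i\big(2\xi_i+[\ell_i]_+\big). \tag{14}$$
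To bound the last sum, note that $[1-1/\rho]_+^2\le2\varphi(\rho)$. So (10) and (12) give $\sum_i\underline\delta_i\xi_i^2\le6V$. Similarly, $\sum_i\underline\delta_i[\ell_i]_+^2\le4\sum_i\mathrm{He}(\omega_i,\underline\delta_i)\le16V$. By (10) and Cauchy–Schwarz, the last sum in (14) is at most
$$5LV_2+2\sqrt{80\,V\,V_2}\le(5L+80L^4)V_2+L^{-4}V.$$
Finally, (9) gives $V\le75L^2(V_1+V_2)$. Thus (14) is at least $\frac2{225}L^{-3}V-L^{-4}V\ge L^{-4}V$. ∎

### A.3 One Round

**Lemma 7.** *A round that starts in an admissible state has $E\le h$. It ends in an admissible state with $V'\le(1-\kappa^4)V+2/n$.*

*Proof.* For $j\in\mathcal W$ we have $\delta_j<3\eta\omega_i\le\omega_i/4$, so $\omega_i\le4\mathrm{He}(\omega_i,\delta_j)$. Lemma 6 gives
$$\sum_{j\in\mathcal W}\delta_j\le72\eta V,\qquad E\lesssim\kappa^2V+1/n,\qquad -1\le r_j\le L^3+1. \tag{15}$$
In particular, $E\le h$.

*The potential.* The round multiplies $\delta_j$ by
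$$\pi_j=(1+\eta p_j)(1+\eta q_j)=1+\eta r_j+\zeta_j,\qquad \zeta_j=\eta z_j+\eta^2p_jq_j.$$
By (6), $p_jq_j\ge-6(r_j+z_j+6)$. Hence $[-\zeta_j]_+\lesssim\eta^2$ and $\sum_j\delta_j|\zeta_j|\le\eta L^2E$. Using $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, we get
$$\ln\pi_j\ge\eta r_j-\mathrm{err}_j,\qquad \mathrm{err}_j:=2[-\zeta_j]_++2\eta^2r_j^2\lesssim\eta^2. \tag{16}$$
By (10),
$$\sum_j\omega_i^\star\,\mathrm{err}_j\le2\sum_j\delta_j\,\mathrm{err}_j+2V\max_j\mathrm{err}_j\lesssim\eta E+\eta^2V.$$
Together with Lemma 6 and (15), this yields
$$\begin{aligned}V'-V&=\sum_j\big[\delta_j(\pi_j-1)-\omega_i^\star\ln\pi_j\big]\\&\le-\eta\sum_j(\omega_i^\star-\delta_j)r_j+\sum_j\delta_j|\zeta_j|+\sum_j\omega_i^\star\,\mathrm{err}_j\\&\le-\eta\kappa L^{-4}V+L^{c}\,\eta\,(\kappa^2V+1/n),\end{aligned}$$
where $c$ is independent of $c_0$. The term $1/n$ covers the permitted error in $r$. For $c_0\ge c+5$ we obtain $V'\le(1-\kappa^4)V+1/n$.

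*The floors.* We claim that
$$F_j'/F_j\le e^{O(\eta L)}\,\pi_j^{2/(2+\nu)}. \tag{17}$$
By (6), $\max(1,x_j'/x_j)\le e^{O(\eta)}\pi_j$. If $x_j'\ge3/4$, then $F_j'=\beta\le F_j$ and (17) holds.

Otherwise $x_{\bar j}\ge1/5$. Since $x_j'\ge x_j-6\eta$, the variable $x_{\bar j}$ grows by a factor $e^{O(\eta)}$ at most. Hence $\psi_i'/\psi_i\le e^{O(\eta)}\pi_j^2$. Moreover, $\psi'\ge e^{-O(\eta)}\psi$ in every coordinate, so Lemma 5(b) gives $\omega_i'/\omega_i\le e^{O(\eta)}\pi_j^{2/(2+\nu)}$. The power of $n$ in (5) grows by a factor $n^{24\eta}$ at most. This proves (17).

The ratio $F_j/\delta_j$ is thus multiplied by at most $e^{O(\eta L)}\pi_j^{-\nu/(2+\nu)}$.

- For $j\in\mathcal W$, (16) gives $\ln\pi_j\ge\eta L^3/2$, so this factor is at most $e^{-\eta}$.
- For $j\notin\mathcal W$, the factor is at most $e^{O(\eta L)}$, and the ratio was at most $1/(2\eta)$.

In both cases $\delta_j'\ge e^\eta\eta F_j'$.

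A final relative perturbation of size $n^{-3}$ changes $V'$ by at most $1/n$. By Lemma 5(b), it changes each $F_j'/\delta_j'$ by a factor at most $e^\eta$. Since $\kappa^4h\ge2/n$, the new state is admissible. ∎

### A.4 Proof of Theorem 1

At the initial level, $\lambda_i\|a_i\|^2\le n^{-5}$ for every state, and $|\nabla_i|\le2nR^2$. So all $\delta_j$, $\omega_i$ and $\omega_i^\star$ equal $\beta(1\pm n^{-4})$, and the initial state is admissible. By Lemma 7, step 2 preserves admissibility and ends with $V\le hL^{-3}$.

Step 3 multiplies $\delta$ and $\psi$ by $e^\theta$. By Lemma 5(b),
$$\omega(\psi)\le\omega(e^\theta\psi)\le e^{\theta/2}\omega(\psi),$$
so the floor conditions persist.

To bound the new potential, let $\omega^{\star\star}$ be the weights of the new center. Apply (13) at the new level to the old center. For that state, $\Delta_i=0$, $\underline\delta=e^\theta\omega^\star$ and $|\ell_i|\le\theta$. Writing $V_0=D(\omega^{\star\star}\|e^\theta\omega^\star)$ and using Cauchy–Schwarz,
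$$\frac\nu3V_0\le\theta\,\|\omega^{\star\star}-e^\theta\omega^\star\|_1\le4\theta\sqrt{dV_0}.$$
Hence $V_0\le144L^2\theta^2d=144L^{-4}h$. By (9), the potential of the current state at the new level is at most $50L^2(2V_0+e^\theta V)\le h$.

All states are therefore admissible. Step 3 is executed $O(\theta^{-1}\ln(nR/\epsilon))$ times. At termination, (3) and (11) bound the duality gap by $10\mu d\le\epsilon$. ∎

## B Local Subproblem

Replace $A,c,y$ by $A/\sqrt\mu,\ c/\mu,\ y/\mu$. This leaves $\delta$, $\omega$, $H$ and the Newton directions unchanged, so we may assume $\mu=1$. Let $N=2n+d$.

### B.1 The Newton Projection

In $\mathbb R^N$, consider the subspace
$$\mathcal X=\big\{(\sqrt\delta\circ\Delta x/x,\ A\Delta\alpha):\Delta\alpha\in\mathbb R^n\big\},\qquad \Delta x_{ik}=(-1)^k\Delta\alpha_i.$$
Its orthogonal complement consists of the vectors $(\sqrt\delta\circ\Delta y/y,\,-w)$ with $\Delta y_{i0}-\Delta y_{i1}=a_i^\top w$. Decomposing $(\sqrt\delta\circ r,0)$ along these two subspaces gives exactly the Newton direction for $r$. The direction is therefore unique and linear in $r$.

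Define
$$\lambda_i'=\Big(\sum_k\delta_{ik}/x_{ik}^2\Big)^{-1},\qquad H'=I+\sum_i\lambda_i'a_ia_i^\top.$$
Let $Z\in\mathbb R^{N\times(n+d)}$ have entries $Z_{(i,k),i}=(-1)^k\sqrt{\lambda_i'\delta_{ik}}/x_{ik}$, an identity block in its last $d$ rows and columns, and zeros elsewhere. Its columns are orthonormal. So are those of
$$U=Z\begin{bmatrix}\operatorname{diag}(\lambda')^{1/2}A^\top\\-I\end{bmatrix}H'^{-1/2}.$$
The space $\mathcal X$ is the orthogonal complement of $\operatorname{range}U$ inside $\operatorname{range}Z$. Its projector is
$$\Pi=J-UU^\top,\qquad J=ZZ^\top.$$
Unit $\mathcal B$ can apply $J$ without the data. Once $H'$ is known, a sweep reveals the rows
$$U_j=\pm\lambda_i'\,\frac{\sqrt{\delta_j}}{x_j}\,H'^{-1/2}a_i,\qquad j\in\mathcal J.$$

Large increases in earlier rounds may have made some of these rows long. The next lemma confines this effect to few dimensions.

**Lemma 8.** *Let $P$ project onto the eigenvectors of $H'^{-1/2}HH'^{-1/2}$ with eigenvalue above $30$. In an admissible state, $\operatorname{rank}P\le12h$ and $\|(I-P)U_j\|^2=O(\eta^{-2})\,\delta_j$ for all $j\in\mathcal J$.*

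*Proof.* By (4), $\psi_i/2\le\lambda_i\omega_i\le e\psi_i$. If both $\delta_{ik}\le4\omega_i$, then $\lambda_i'\ge\psi_i/(4\omega_i)\ge\lambda_i/11$. Every other column has $\omega_i\le\mathrm{He}(\omega_i,\delta_{ik})$ for some $k$. By Lemma 6, these columns have total weight at most $6h$.

Consequently $H^{-1/2}H'H^{-1/2}\succeq(I-Y)/11$ for some $Y\succeq0$ with $\operatorname{tr}Y\le6h$. At most $12h$ eigenvalues of this matrix are below $1/22$. Taking reciprocals gives the rank bound.

One side $j$ of column $i$ has $x_j\le1/2$, and on that side $\delta_j\ge\eta\omega_i/2$. Hence $\lambda_i'\le x_j^2/\delta_j\le16\lambda_i/\eta$. By the definition of $P$,
$$\|(I-P)H'^{-1/2}a_i\|^2\le30\,a_i^\top H^{-1}a_i\le30\,\omega_i/\lambda_i.$$
For either side $j$ we obtain $\|(I-P)U_j\|^2\le O(\eta^{-2})\,\delta_j\lambda_i\omega_i/x_j^2$. Finally, $\lambda_i\omega_i\le ex_j^2$. ∎

### B.2 The Sketches

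We use the Johnson–Lindenstrauss lemma with limited independence [19, 20]. For $t\ge1$, a matrix with $k_0=O(t)$ rows and $O(t)$-wise independent uniform entries $\pm k_0^{-1/2}$ preserves the norm of any fixed vector to within a factor $1\pm\frac1{10}$, except with probability $e^{-t}$.

Put $k_1=\lceil S\overline W^2/E\rceil$. Let $\Phi$ be such a matrix with $N$ columns and $t=\Theta(d+k_1L)$. It has a seed of $O(t)$ words. A union bound over nets shows that, with probability at least $0.9$, both of the following hold.

- **(S1)** $\|\Phi Uw\|\ge\|w\|/2$ for all $w\in\mathbb R^d$.
- **(S2)** $\|\Phi\Pi o\|\le2\|\Pi o\|$ whenever $o$ is a multiple of $(\sqrt\delta\circ r,0)$ plus a $k_1$-sparse vector.

Indeed, these conditions involve at most $N^{k_1}+1$ subspaces, each of dimension at most $\max(d,k_1+1)$.

For each step $t<T$, independently draw:

- a vector $\mathbf g_t\in\{\pm1\}^N$ with pairwise independent uniform entries, stored as an $O(1)$-word seed;
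- a coin $\iota_t\in\{0,1\}$ with mean $\beta$;
- a vector $\mathbf b_t=(I-P)\mathbf b_t^0$, where $\mathbf b_t^0$ is uniform on $\{\pm1\}^d$.

Restart if $\sum_t\iota_t>10\beta T$. This happens with probability at most $0.1$.

After computing $H$ and $H'$, collect the following in a single sweep.

| Stored quantity | Words |
|---|---|
| $\Phi U$ | $O(d^2+k_1Ld)$ |
| $U$ times an orthonormal basis of $\operatorname{range}P$ | $O(hn)$ |
| $U^\top\mathbf g_t$ for all $t$ | $O(Td)$ |
| $U\mathbf b_t$ for those $t$ with $\iota_t=1$ | $O(Td)$ |

Since $E\le h$, both $k_1$ and $T$ are at most $(hn/d)L^{O(1)}$. The total is $O(d^2)+hnL^{O(1)}$ words.

Given $u$ and $v$, define
$$\tilde u=\big(\sqrt\delta\circ(u+r/2),\,0\big),\qquad \tilde v=\big(\sqrt\delta\circ(v+r/2),\,0\big),\qquad \hat w=(\Phi U)^+\Phi J\tilde v,$$
$$e'=J\tilde v-U\hat w,\qquad e''=U^\top(\tilde u+\tilde v)-\hat w.$$
By (7), $e=\Pi(\tilde u+\tilde v)-\tilde u=(J-I)\tilde u+e'-Ue''$. The estimate at step $t$ is
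$$\hat e=(J-I)\tilde u+\mathbf g_t\langle\mathbf g_t,e'\rangle-UPe''-\frac{\iota_t}\beta\,U\mathbf b_t\langle\mathbf b_t,e''\rangle. \tag{18}$$
The vectors $e'$ and $e''$ are not available to $\mathcal B$, but every term of (18) is. Indeed,
$$\langle\mathbf g_t,e'\rangle=\langle\mathbf g_t,J\tilde v\rangle-\langle U^\top\mathbf g_t,\hat w\rangle,\qquad \langle\mathbf b,e''\rangle=\langle U\mathbf b,\tilde u+\tilde v\rangle-\langle\mathbf b,\hat w\rangle,$$
where $\mathbf b$ is either $\mathbf b_t$ or a basis vector of $\operatorname{range}P$.

**Lemma 9.** *Assume (S1), (S2) and $W\le\overline W$. Conditionally on $\Phi$ and the earlier steps, for every $j\in\mathcal J$,*
$$\mathbb E\,\hat e_j=e_j,\qquad \mathbb E\,\hat e_j^2/\delta_j\le S(\|e\|^2+E).$$

*Proof.* The draws for step $t$ are independent of the current $u,v$. Unbiasedness follows from $\mathbb E\,\mathbf g_t\mathbf g_t^\top=I$ and $\mathbb E\,\mathbf b_t\mathbf b_t^\top=I-P$.

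The decomposition $e=\Pi\tilde v-(I-\Pi)\tilde u$ is orthogonal. Hence $\|\Pi\tilde v\|\le\|e\|$ and $\|U^\top\tilde u\|\le\|e\|$.

The vector $v$ depends on $\Phi$, so we need a bound that is uniform in $v$. Let $v^\circ=(\sqrt\delta\circ v,0)$. Since $1/\delta_j\le S$, we have $\|v^\circ\|_1^2\le S\overline W^2\le k_1E$. Sample $k_1$ coordinates independently, with probabilities proportional to $v^\circ$. This gives an unbiased $k_1$-sparse approximation of $v^\circ$ with mean squared error at most $\|v^\circ\|_1^2/k_1\le E$. Jensen's inequality and (S2) then yield
$$\|\Phi\Pi\tilde v\|^2\le4\big(\|\Pi\tilde v\|^2+E\big).$$
By (S1), the vector $\hat w-U^\top\tilde v=(\Phi U)^+\Phi\Pi\tilde v$ has squared norm at most $16(\|e\|^2+E)$. Now
$$e'=\Pi\tilde v-U(\hat w-U^\top\tilde v),\qquad e''=U^\top\tilde u-(\hat w-U^\top\tilde v),$$
so both have squared norm $O(\|e\|^2+E)$.

Finally, the fourth moment bound for sums of random signs gives
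$$\mathbb E\,\hat e_j^2\le e_j^2+\|e'\|^2+\frac3\beta\,\|(I-P)U_j\|^2\,\|e''\|^2.$$
Divide by $\delta_j\ge\eta\beta$, apply Lemma 8, and take $C_1$ large. ∎

### B.3 Proof of Theorem 2

Condition on a matrix $\Phi$ that satisfies (S1) and (S2). Run step 3 regardless of the number of coins equal to $1$, and freeze the process if $W>\overline W$. Below, $\mathbb E$ is conditional on the earlier steps.

Before freezing, $v_j\le S\overline W$ and $r_j^2\le SE$. Lemma 9 gives
$$\frac\gamma2\,\mathbb E(\hat q_j-v_j/4)^2\le\frac\gamma2\Big(2v_j^2+5S(\|e\|^2+E)\Big)\le\frac{v_j}4+\frac{\|e\|^2+E}{2\overline W}. \tag{19}$$
The same holds for $\hat p_j$ and $u_j$.

*The total mass stays small.* By (8) and (19),
$$\begin{aligned}\mathbb E\,W^{(t+1)}-W^{(t)}&\le-\gamma\sum_j\delta_j(u_jq_j+v_jp_j)+\gamma\sum_j\delta_ju_jv_j+\frac\gamma2(\|e\|^2+E)\\&\le\gamma E-\frac\gamma2\|e\|^2.\end{aligned}$$
Therefore
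$$W^{(t)}+\frac\gamma2\sum_{t'<t}\|e^{(t')}\|^2+\gamma E(T-t),$$
stopped at the freezing time, is a nonnegative supermartingale. Its initial value is at most $3LE=\overline W/10$. By the maximal inequality, with probability at least $0.9$,
$$W^{(t)}\le\overline W\ \text{ for all } t\le T,\qquad \gamma\sum_{t<T}\|e^{(t)}\|^2\le2\overline W. \tag{20}$$

*The average direction is bounded below.* Since $\chi(t)\chi(-t)=1+t^4/4$, we have $1/\chi(t)\le1+t+t^2/2$. With (19), this gives
$$\mathbb E\,\frac{u_j^{(t)}}{u_j^{(t+1)}}\le\exp\Big(\gamma q_j^{(t)}+\gamma\,\frac{\|e^{(t)}\|^2+E}{2\overline W}\Big).$$
Dividing $u_j^{(0)}/u_j^{(t)}$ by the product of these exponentials again gives a nonnegative supermartingale, stopped at the freezing time. By Markov's inequality, outside an event of probability $n^{-2}$, (20) implies
$$\gamma\sum_{t<T}q_j^{(t)}\ge-\ln\frac{u_j^{(T)}}{u_j^{(0)}}-2L-2\ge-5L-2.$$
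Here we used $u_j^{(T)}/u_j^{(0)}\le600Ld/\delta_j\le n^3$. The same argument applies to $p_j$. Since $\gamma T\ge L$, all $4n$ averages are at least $-5-2/L$, except with probability $4/n$.

*The correction is safe.* From now on, let $u,v,e,p,q$ denote the averages. By linearity, $(p,q)$ is the Newton direction for $r+z$, and (7) still holds. By (20) and convexity, $\sum_j\delta_jz_j\le\overline W$ and $\|e\|^2\le60E$.

If $p_j<0<q_j$, then $|p_j|\le\min(6,|p_j-u_j|)$ and $q_j\le v_j+|q_j-v_j|$. The other sign pattern is symmetric. Hence
$$[-p_jq_j]_+\le6z_j+r_j^2/4+e_j^2/\delta_j.$$
Also, $\sum_j\delta_jp_jq_j\le\|e\|^2$. It follows that $\sum_j\delta_j(z_j+|p_jq_j|)=O(LE)$, which proves (6).

An attempt therefore succeeds with probability at least $0.7-4/n\ge1/2$. Computing $H$ takes $O(L)$ sweeps, and each attempt takes $O(1)$ more. The memory bound was established in B.2. ∎

## C Generalization to Separable Models

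We prove Corollary 4 by successive piecewise linear interpolation, in the spirit of [21].

Introduce variables $o\in[-nR^2,nR^2]^d$ and consider
$$\widetilde{\mathcal O}(\alpha,o)=\frac{dG^2}{2\epsilon}\|A\alpha-o\|^2+\sum_lf_l(o_l)+\sum_ig_i(\alpha_i).$$
We have $\min\widetilde{\mathcal O}\le\min\mathcal O$. By the Lipschitz property, $\widetilde{\mathcal O}(\alpha,o)\ge\mathcal O(\alpha)-\epsilon/2$. So it suffices to minimize $\widetilde{\mathcal O}$ to accuracy $\epsilon/2$. Rename its at most $2n$ variables $\alpha_i$ and its scalar functions $g_i$.

Let $\zeta=\epsilon/(32nG)$. At the current point $\alpha$, let $\hat g_i\ge g_i$ be the piecewise linear interpolant of $g_i$ with the following $O(\ell)$ nodes: the point $\alpha_i$, the endpoints of the domain, and the points $\alpha_i\pm2^k\zeta$ with $k\ge0$ that lie in the domain.

Let $\alpha+\Delta$ minimize $\widetilde{\mathcal O}$. If $|\Delta_i|\ge\zeta$, there is a node $\alpha_i+t\Delta_i$ with $t\in[\frac12,1]$. Convexity then gives
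$$\hat g_i(\alpha_i+\Delta_i/2)-g_i(\alpha_i)\le\frac{g_i(\alpha_i+t\Delta_i)-g_i(\alpha_i)}{2t}\le\frac{g_i(\alpha_i+\Delta_i)-g_i(\alpha_i)}2.$$
If $|\Delta_i|<\zeta$, the outer inequality holds up to an error $G\zeta$. Minimizing the interpolated objective to accuracy $\epsilon/16$ therefore halves the suboptimality, up to an additive $\epsilon/8$. So $O(\ell)$ repetitions suffice.

Each interpolated problem has the form (1), with one variable in $[0,1]$ per linear piece. By convexity, filling the pieces in order is optimal, and any other filling only overestimates $\hat g_i$. There are $O(n\ell)$ columns. Each is a known multiple of a data column or of a unit vector, so one sweep of $A$ generates them all. All magnitudes are $e^{O(\ell)}$. Theorem 3 completes the proof. ∎

## D Finite Precision

In an admissible state, (2), (11) and $|\nabla_i|\le2nR^2$ show that all $x_j$ and $y_j$ lie in $[\Lambda^{-1},\Lambda]$, where $\Lambda=(nR/\epsilon)^{O(1)}$. The same then holds for $\lambda_i$, $\lambda_i'$ and the eigenvalues of $H$ and $H'$. For any fixed $c$, words of $O(\log(nR/\epsilon))$ bits therefore give the sketches, the Newton directions and each evaluation of $\Psi_\psi$ to accuracy $n^{-c}$. We check that the proofs tolerate these errors.

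*Algorithm 1.* We store rounded values of $\alpha_i$ and $y_{i0}$, which define an exact state through (2). The errors in the weights, in $r$ and in the new state are within the tolerances of Lemma 7. The two thresholds in the definition of $\mathcal W$ allow approximate comparisons.

*The projector.* We define $P$ from the rounded matrix $H'^{-1/2}HH'^{-1/2}$. The proof of Lemma 8 bounds the number of eigenvalues above $22$, while $P$ uses the threshold $30$. Both conclusions of the lemma therefore persist.

*Algorithm 2.* We store $u$ and $v$ in floating point. Since $\chi\ge1/2$ and $T\le n^2$, their exponents fit in a word. Under (S1) and $W\le\overline W$, all terms of (18) are $n^{O(1)}$. Each computed update is thus within a factor $1\pm n^{-10}$ of the exact update from the same iterate. Over $T$ steps, this changes the supermartingale bounds of B.3 by a factor $1+o(1)$. That proof gives $-5-o(1)$ and $O(LE)$ where (6) requires $-6$ and $L^2E$. An approximate test with thresholds $-5.5$ and $L^2E/2$ therefore accepts the successful attempts and accepts only safe corrections.

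This establishes Theorem 3 under Assumption 2.
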